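# Dimension-free approximation of adjustable robust packing problems with discrete uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Adjustable Robust Optimization (ARO) problems with mixed-integer packing recourse and binary uncertainty in the recourse matrix, where at most $\Gamma$ parameters deviate at once. A contingency plan is a recourse solution from which the variables hit by unforeseen deviations are dropped. For the budgeted uncertainty set, and when each variable depends on at most one parameter, we determine how many plans are needed for an approximation ratio $\alpha>1$. The answer is $(1-\alpha^{-2})^{-\Theta(\Gamma)}$, up to a factor polynomial in $\Gamma$, whatever the size of the problem. The same formula gives the number of deterministic recourse problems that must be solved to evaluate a here-and-now decision. Standard cut generation attains this bound up to a logarithmic factor in the exponent, even for an arbitrary set of scenarios with at most $\Gamma$ deviations. Finally, for the budgeted set and at most $\Delta$ parameters per variable, we approximate the whole three-level problem by one mixed-integer linear program. It has at most $(2e\lceil\Delta/\delta\rceil)^\Gamma$ copies of the recourse and loses at most a fraction $\delta$ of the recourse profit.

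**Key words:** two-stage robust optimization; discrete uncertainty; finite adaptability; cut generation; oracle complexity

## 1. Introduction

In a two-stage robust problem, a *here-and-now* decision is taken, an adversary selects a scenario, and a *wait-and-see* decision responds to it. When $\Gamma$ out of $n$ parameters may deviate, the extensive formulation holds at least $\binom n\Gamma$ responses. This paper asks how many are needed if a bounded loss is accepted.

We consider problems of the form

$$v^*=\max_{x\in X}\ c^\top x+V(x),\qquad V(x)=\min_{S\in\Xi}Q(x,S),\qquad Q(x,S)=\max_{y\in Y(x,S)}p^\top y, \tag{1}$$

$$Y(x,S)=\{y\in Y:\ Tx+H(S)y\le f\}. \tag{2}$$

A scenario $S\subseteq[n]=\{1,\dots,n\}$ lists the parameters that deviate. The set $X$ is nonempty, bounded and mixed-integer polyhedral. The set $Y$ is a box $0\le y\le u$ in which some variables may be required to be integer. Unless stated otherwise, the recourse is of packing type.

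**Assumption 1.** *We have $p\ge0$, $Tx\le f$ for all $x\in X$, and $H(S)=H^0+\sum_{i\in S}H^i$ for nonnegative matrices $H^0,\dots,H^n$.*

**Related literature** Two-stage robust problems with discrete uncertainty and integer recourse are $\Sigma_3^p$-hard in general; see Poss et al. (2026). Subramanyam (2022) and Lefebvre et al. (2024) move binary uncertainty into the objective by exact penalties; see also Lefebvre and Subramanyam (2024). For packing recourse, Lefebvre et al. (2024) show that the profits themselves are valid multipliers, which extends the interdiction cuts of Fischetti et al. (2019). They then generate cuts by solving deterministic problems, following Kämmerling and Kurtz (2020). Their experiments need more than 20,000 cuts on average and become harder as $\Gamma$ grows, but no convergence rate is given. The generic bound for such cutting-plane methods is exponential in the dimension (Lan 2019).

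Finite adaptability (Bertsimas and Caramanis 2010) prepares $K$ responses in advance. Under objective uncertainty in a convex set, $n+1$ of them suffice (Hanasusanto et al. 2015), and Kurtz (2021, 2024) gives guarantees for smaller $K$. These results use convexity. For finite uncertainty sets, Kurtz (2024) shows that computing the smallest exact $K$ is NP-hard. Goerigk et al. (2020) study the discrete budgeted case algorithmically. Approximation algorithms for packing interdiction depend on the sparsity or the number of constraints, or exceed the budget (Dinitz and Gupta 2013, Chen et al. 2022).

The closest quantitative results come from other fields. Badanidiyuru et al. (2012) approximate subadditive set functions within $\tilde O(\sqrt n)$ by sketches of polynomial size. Barvinok (2014) trades the number of vertices against accuracy when a convex body is approximated by a polytope. Both results are governed by the dimension.

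**Paper contribution** We show that the budget takes over the role of the dimension in problem (1). None of our counts of plans, oracle calls or recourse copies depends on $n$ or on the numbers of variables and constraints.

- In Section 2, we define plans and oracle calls. We write $\Delta$ for the largest number of parameters that affect one variable.
- In Section 3, we prove the main result (Theorem 2). For the budgeted set and $\Delta=1$, ratio $\alpha$ requires, and is achieved with,
$$\left(\frac{\alpha^2}{\alpha^2-1}\right)^{\Theta(\Gamma)}$$
plans or oracle calls, up to a factor $O(\Gamma^3)$. We also prove convergence rates for standard cut generation on any set of scenarios of size at most $\Gamma$ (Theorem 1).
- In Section 4, we treat the here-and-now decision for the budgeted set and any $\Delta$. We give an approximation scheme that consists of one Mixed Integer Linear Program (MILP). For $\Delta=1$, the exponent of its size is optimal up to a constant under the nondeterministic exponential time hypothesis.
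- In Section 5, we apply the results to both applications of Lefebvre et al. (2024), and to arbitrary recourse with bounded relative cost deviations.

## 2. Problem modeling

For a vector $q\in\mathbb R^n$ and a set $S\subseteq[n]$, we write $q(S)=\sum_{i\in S}q_i$.

### 2.1. Uncertainty model

For an integer $\Gamma\ge1$, the *budgeted set* is $\Xi_\Gamma=\{S\subseteq[n]:|S|\le\Gamma\}$.

**Assumption 2.** *The set $\Xi$ is a nonempty subset of $\Xi_\Gamma$.*

Let $I_j$ be the set of indices $i\in[n]$ for which column $j$ of $H^i$ is nonzero. Let $\Delta\ge1$ be an upper bound on all $|I_j|$. The case $\Delta=1$ still allows one parameter to affect any number of variables and constraints.

We say that parameter $i$ *deletes* a binary variable $y_j$ if the model contains the constraint $(1+\mathbf 1[i\in S])\,y_j\le1$.

### 2.2. Plans and oracle calls

Fix $x\in X$. A *plan* is a pair $w=(Z,y)$ with $Z\subseteq[n]$ and $y\in Y(x,Z)$. Its *exposure* to parameter $i$ and its value in scenario $S$ are

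$$a_i(y)=\sum_{j:\,i\in I_j}p_jy_j,\qquad g(w,S)=p^\top y-\sum_{i\in S\setminus Z}a_i(y). \tag{3}$$

The next lemma restates the cuts of Lefebvre et al. (2024, Lemma 1 and Remark 2).

**Lemma 1.** *For every plan $w=(Z,y)$ and every $S\subseteq[n]$, we have $Q(x,S)\ge g(w,S)$. Moreover, $\sum_i a_i(y)\le\Delta\,p^\top y$.*

*Proof:* Set to zero every $y_j$ for which $I_j$ meets $S\setminus Z$. This costs at most $\sum_{i\in S\setminus Z}a_i(y)$. Each remaining variable has $I_j\cap S\subseteq Z$, so its column in $H(S)$ is at most its column in $H(Z)$. All columns are nonnegative, hence the new vector lies in $Y(x,S)$. The second claim holds because $p_jy_j$ is counted $|I_j|$ times. ∎

For $\Delta=1$, the value $g(w,S)$ is exactly the profit left after this repair.

The *profile* of a plan is the vector $q$ with $q_i=a_i(y)/p^\top y$ for $i\notin Z$ and $q_i=0$ for $i\in Z$. If $p^\top y=0$, we put $q=0$. Thus

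$$q\ge0,\qquad q(Z)=0,\qquad q([n])\le\Delta,\qquad g(w,S)=p^\top y\,(1-q(S)). \tag{4}$$

An *oracle call* at $Z$ returns an optimal solution $y$ of the deterministic problem $Q(x,Z)$, and hence a plan. We study two quantities, both taken in the worst case over all instances with $\Delta=1$ and $\Xi=\Xi_\Gamma$, and over all $x\in X$.

- $K_{\rm plan}(\Gamma,\alpha)$ is the least $K$ for which there always are plans $w^1,\dots,w^K$ with $\min_{S\in\Xi}\max_k g(w^k,S)\ge V(x)/\alpha$.
- $K_{\rm call}(\Gamma,\alpha)$ is the least number of calls with which a deterministic algorithm always finds a number in $[V(x)/\alpha,V(x)]$. The algorithm knows $n$, $\Gamma$, $p$ and the sets $I_j$, and sees the constraints only through the oracle. Other computations are not counted.

In this setting, optimizing over $x$ and $K_{\rm plan}(\Gamma,\alpha)$ plans together gives a value between $\max_{x\in X}\{c^\top x+V(x)/\alpha\}$ and $v^*$.

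## 3. Theoretical development

We first analyze cut generation. We then improve its choice of scenarios and prove matching lower bounds. The decision $x$ is fixed.

### 3.1. Cut generation

In our notation, the procedure of Lefebvre et al. (2024) reads as follows.

> **Algorithm 1** Cut generation
>
> Choose $S^1\in\Xi$. For $k=1,2,\dots$:
> 1. Call the oracle at $S^k$, obtain a plan $w^k$, and let $g^k=g(w^k,\cdot)$.
> 2. Let $U_k=\min_{s\le k}g^s(S^s)$.
> 3. Let $L_k=\min_{S\in\Xi}\max_{s\le k}g^s(S)$, and let $S^{k+1}$ be a minimizer.

We have $L_k\le V(x)\le U_k$, and $L_k$ is nondecreasing. Therefore, after $K$ calls,

$$g^s(S^s)\ge U_K\quad\text{and}\quad g^s(S^k)\le L_K\qquad(1\le s<k\le K+1). \tag{5}$$

As long as the gap is large, each scenario damages all earlier plans. Accordingly, we call sets $S^1,\dots,S^{K+1}\in\Xi_\Gamma$ and vectors $q^1,\dots,q^K\in\mathbb R^n_+$ a *$(\Lambda,\varepsilon)$-sequence* if

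$$q^s(S^s)=0,\qquad q^s([n])\le\Lambda,\qquad q^s(S^k)>\varepsilon\qquad(1\le s<k\le K+1). \tag{6}$$

Bounding an iterative method by the length of such a triangular pattern is an idea also used by Fabiański et al. (2019).

Our first bound uses Frankl's (1982) skew version of a theorem of Bollobás. It states the following. If pairs of finite sets $(B^k,S^k)$ satisfy $|B^k|\le r$, $|S^k|\le\Gamma$, $B^k\cap S^k=\emptyset$, and $B^s\cap S^k\ne\emptyset$ for $s<k$, then there are at most $\binom{r+\Gamma}{\Gamma}$ pairs.

**Lemma 2.** *For $\varepsilon>0$, every $(\Lambda,\varepsilon)$-sequence has $K+1\le\big(e(1+\Lambda/\varepsilon)\big)^\Gamma$.*

*Proof:* Let $B^s=\{i:q^s_i>\varepsilon/\Gamma\}$ for $s\le K$, and let $B^{K+1}=\emptyset$. Each $B^s$ has at most $r=\lfloor\Gamma\Lambda/\varepsilon\rfloor$ elements and is disjoint from $S^s$. For $s<k$, the conditions $q^s(S^k)>\varepsilon$ and $|S^k|\le\Gamma$ force $S^k$ to meet $B^s$. Hence $K+1\le\binom{r+\Gamma}\Gamma\le(e(r+\Gamma)/\Gamma)^\Gamma$. ∎

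For large gaps, the sequence is much shorter. The proof takes powers of inner products, as in Alon (2009) and Barvinok (2014). The dimension disappears because the last scenario carries most of the mass of every earlier vector.

**Lemma 3.** *Let $\ell\in[\Gamma]$ and $\alpha\ge1+\sqrt{2e\Gamma/\ell}$. Every $(1,1-1/\alpha)$-sequence has $K+1\le3(e\Gamma/\ell)^\ell$.*

*Proof:* Put $N=(e\Gamma/\ell)^\ell$ and $\theta=(\alpha-1)^{-\ell}$, so that $\theta^2\le1/(2N)$. Let $C=S^{K+1}$. For $s\le K$ we have $q^s(C)>1-1/\alpha$. Let $\tilde q^s$ be the restriction of $q^s$ to $C$, scaled to a probability vector. It is supported on $C\setminus S^s$. For $s<k\le K$,

$$\tilde q^s(C\setminus S^k)\le\frac{1-q^s(S^k)}{q^s(C)}<\frac1{\alpha-1}.$$

Let $\mu^s$ be the distribution of the set formed by $\ell$ independent draws from $\tilde q^s$. These distributions live on the subsets of $C$ with at most $\ell$ elements, and there are at most $N$ such subsets. Every set in the support of $\mu^k$ avoids $S^k$. Hence

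$$\mu^s(\operatorname{supp}\mu^k)<\theta\qquad(s<k\le K). \tag{7}$$

Call $s$ *heavy* if $\mu^s(J)\ge\theta$ for some set $J$. By (7), this $J$ lies in no later support. Distinct heavy indices thus have distinct sets $J$, so there are at most $N$ heavy indices.

Suppose that $m\ge1$ indices are not heavy. For such indices $s<k$, we have $\|\mu^s\|_2^2\le\theta$ and $\|\mu^k\|_2^2\le\theta$, while (7) gives $\langle\mu^s,\mu^k\rangle\le\theta^2$. Summing over the indices that are not heavy, the Cauchy–Schwarz inequality yields

$$\frac{m^2}{N}\le\Big\|\sum_s\mu^s\Big\|_2^2\le m\theta+m^2\theta^2\le m\theta+\frac{m^2}{2N}.$$

Therefore $m\le2N\theta\le\sqrt{2N}$, and $K+1\le N+\sqrt{2N}+1\le3N$. ∎

**Theorem 1.** *Let $\Xi$ be any set satisfying Assumption 2.*

1. *Under Assumption 1 and for $\delta\in(0,1)$, Algorithm 1 reaches $L_K\ge(1-\delta)U_K$ within $\big(e(1+\Delta/\delta)\big)^\Gamma$ calls.*
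2. *If moreover $\Delta=1$, then for every $\ell\in[\Gamma]$ it reaches $U_K\le\big(1+\sqrt{2e\Gamma/\ell}\big)L_K$ within $3(e\Gamma/\ell)^\ell$ calls.*
3. *Without Assumption 1, suppose that $Q(x,S)=\max_{w\in W}g(w,S)$ on $\Xi$, where $g(w,S)=b(w)-\sum_{i\in S}a_i(w)$, $a(w)\ge0$ and $\sum_ia_i(w)\le\Lambda$. Suppose that the oracle returns a maximizer. Then, for $\varepsilon>0$, Algorithm 1 reaches $U_K-L_K\le\varepsilon$ within $\big(e(1+\Lambda/\varepsilon)\big)^\Gamma$ calls.*

*Proof:* Suppose that $L_K<(1-\delta)U_K$. Then $U_K>0$, since a plan of zero profit has $g\equiv0$ and gives $L_K\ge0$. By (4) and (5), the scenarios and the profiles of the plans form a $(\Delta,\delta)$-sequence. Lemma 2 gives part 1. Lemma 3 gives part 2, with $\alpha=1+\sqrt{2e\Gamma/\ell}$ and $\delta=1-1/\alpha$.

For part 3, let $q^s$ be $a(w^s)$ with the entries in $S^s$ set to zero. For $s<k$, we have $q^s(S^k)\ge g^s(S^s)-g^s(S^k)\ge U_K-L_K$. If the gap exceeds $\varepsilon$, we obtain a $(\Lambda,\varepsilon)$-sequence, and Lemma 2 applies. ∎

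For $\alpha\ge4$, the choice $\ell=\lceil2e\Gamma/(\alpha-1)^2\rceil$ in part 2 gives ratio $\alpha$ within

$$O(\Gamma)\cdot\exp\!\big(O(\Gamma\ln\alpha/\alpha^2)\big) \tag{8}$$

calls.

**Remark 1.** After a change of sign, the general reformulation of Lefebvre et al. (2024, Corollary 1) has the form required in part 3. So does the relaxation at each node of their branch-and-bound tree, where $w$ includes $x$.

The condition $a(w)\ge0$ matters. Suppose instead that the cut generated at $Z$ is $Q(x,Z)-\lambda|S\triangle Z|$, as with a two-sided Hamming penalty, and that $\lambda\ge\max_SQ(x,S)$. Then $L_K\le0$ until every scenario has been generated.

### 3.2. A better choice of scenarios

For the budgeted set, the factor $\ln\alpha$ in (8) can be removed. We call the oracle at a scenario for which every possible answer is useful. The next lemma, proved in Appendix A, shows that such a scenario exists.

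**Lemma 4.** *Let $m\ge8$ be an integer and $B=(\Gamma+1)\exp(128+256\,\Gamma/m^2)$. For every probability distribution $\pi$ on $\Xi_\Gamma$, there is $Z\in\Xi_\Gamma$ such that every $q\in\mathbb R^n_+$ with $q(Z)=0$ and $q([n])\le1$ satisfies*

$$\pi\Big\{S:\ 1-q(S)\ge\frac1{8m}\Big\}\ge\frac1{8mB}.$$

We use the lemma in the manner of the halving algorithm of Littlestone (1988). To avoid any dependence on $n$, we put weights on partial scenarios, which we call fragments. Let $\alpha=16m$, and give a fragment $F\in\Xi_\Gamma$ the weight $(2\alpha\Gamma)^{\Gamma-|F|}$.

> **Algorithm 2** Weighted scenario selection
>
> Start with the multiset $\mathcal F=\{\emptyset\}$. While $\mathcal F$ is nonempty:
> 1. Let $\pi$ be proportional to the weights on $\mathcal F$, and choose $Z$ by Lemma 4.
> 2. Call the oracle at $Z$, and let $q$ be the profile of the plan.
> 3. Remove each $F\in\mathcal F$ with $1-q(F)\ge2/\alpha$. For each removed $F$ with $|F|<\Gamma$, insert all sets $F\cup\{i\}$ with $i\notin F$ and $q_i>1/(\alpha\Gamma)$.

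Step 1 depends only on $\pi$ and uses no oracle call. We do not claim that it can be carried out efficiently.

**Proposition 1.** *Let $\Delta=1$ and $\Xi=\Xi_\Gamma$. Algorithm 2 stops within $1+\alpha B\Gamma\ln(2\alpha\Gamma)$ calls. Let $U$ be the smallest profit returned by the oracle. Then every $S\in\Xi_\Gamma$ has a generated plan with $g(w,S)\ge U/\alpha$, and hence $U/\alpha\le V(x)\le U$.*

*Proof:* Say that $S$ is *covered* if $1-q(S)\ge1/\alpha$ for some generated profile. We claim that every uncovered scenario contains a member of $\mathcal F$. This holds initially. Suppose that $F\subseteq S$ is removed while $S$ stays uncovered. Then $q(S\setminus F)>1/\alpha$. So $|F|<\Gamma$, and some $i\in S\setminus F$ has $q_i>1/(\alpha\Gamma)$. The inserted fragment $F\cup\{i\}$ lies in $S$, which proves the claim.

At termination, all scenarios are therefore covered. The stated inequalities follow from (4), Lemma 1 and the fact that every call is made at a member of $\Xi_\Gamma$.

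Since $q([n])\le1$, a removed fragment is replaced by fewer than $\alpha\Gamma$ fragments. Together they have at most half of its weight. By Lemma 4, the removed fragments carry at least a fraction $1/(8mB)$ of the total weight. Each call thus multiplies the total weight by at most $1-1/(\alpha B)$. This weight starts at $(2\alpha\Gamma)^\Gamma$ and is at least 1 while $\mathcal F$ is nonempty. ∎

### 3.3. Lower bounds

The lower bounds come from a cardinality constraint. For oracle calls we add a hidden set, a device familiar from Svitkina and Fleischer (2011).

**Proposition 2.** *Let $\alpha>1$ and $\delta=1-1/\alpha$. Both $K_{\rm plan}(\Gamma,\alpha)$ and $K_{\rm call}(\Gamma,\alpha)$ are at least $\exp\big(\Gamma/(8\alpha^2)-1\big)$. If $\delta\le e^{-2}$, both are also at least $\big(2e\,\delta\ln(1/\delta)\big)^{-\Gamma}$.*

*Proof:* For an integer $k\ge1$, take $n=\Gamma+k$ binary variables of unit profit and the constraint $\sum_iy_i\le k$. Let parameter $i$ delete $y_i$. Then $V=k$. A plan selects a set $P$ of at most $k$ items and has value $|P\setminus S|$.

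Let $\rho$ be the probability that $|P\setminus S|\ge k/\alpha$ for a fixed $k$-set $P$ and a uniformly random $\Gamma$-set $S$. By the union bound, at least $1/\rho$ plans are needed.

Suppose that an algorithm makes fewer than $1/\rho$ calls on this instance. Then some $\Gamma$-set $S^*$ satisfies $|P\setminus S^*|<k/\alpha$ for all answers $P$. Add the constraint $\sum_{i\notin S^*}y_i\le\lceil k/\alpha\rceil-1$. All answers remain feasible and optimal, but the new instance has $V<k/\alpha$. No output is correct for both instances. So at least $1/\rho$ calls are needed.

For the first bound, take $k=\lfloor\Gamma/(e^2\alpha)\rfloor$. If $k=0$, the claimed bound is below 1 and there is nothing to prove. Otherwise put $s=\lceil k/\alpha\rceil$. A fixed $s$-set avoids $S$ with probability at most $(k/n)^s$. Hence

$$\rho\le\binom ks\Big(\frac kn\Big)^s\le\Big(\frac{e\alpha k}{\Gamma}\Big)^s\le e^{-k/\alpha}\le\exp\Big(1-\frac{\Gamma}{8\alpha^2}\Big).$$

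For the second bound, take $\eta=1/\ln(1/\delta)\in[\delta,1/2]$ and $k=\lfloor\eta\Gamma/\delta\rfloor$. Then $\Gamma/n\le\delta/\eta\le1$. The event defining $\rho$ implies $|P\cap S|\le\delta k\le\eta\Gamma$. So $S$ contains at least $(1-\eta)\Gamma$ of the $\Gamma$ items outside $P$. Since $\delta^{-\eta}=e$,

$$\rho\le2^\Gamma(\delta/\eta)^{(1-\eta)\Gamma}\le(2e\delta/\eta)^\Gamma.\qquad∎$$

### 3.4. The number of plans and calls

**Theorem 2.** *There are absolute constants $\gamma_1,\gamma_2>0$ with the following property. For all $\Gamma\ge1$ and $\alpha>1$, let $\Phi=(1-\alpha^{-2})^{-\Gamma}$. For packing recourse with $\Delta=1$ and $\Xi=\Xi_\Gamma$, both $K=K_{\rm plan}(\Gamma,\alpha)$ and $K=K_{\rm call}(\Gamma,\alpha)$ satisfy*

$$e^{-1}\,\Phi^{\gamma_1}\le K\le\gamma_2\,\Gamma^3\,\Phi^{\gamma_2}. \tag{9}$$

*Moreover, if $\delta=1-1/\alpha\le e^{-2}$, then*

$$\Big(\frac1{2e\,\delta\ln(1/\delta)}\Big)^\Gamma\le K\le\Big(\frac{2e}\delta\Big)^\Gamma, \tag{10}$$

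*and Algorithm 1 achieves the upper bound in (10).*

*Proof:* Both algorithms generate one plan per call, and these plans certify their lower bounds on $V(x)$. Their numbers of calls therefore bound both quantities from above. Theorem 1 and Proposition 2 now give (10).

For (9), we use

$$\delta\le1-\alpha^{-2}\le2\delta,\qquad \frac\Gamma{\alpha^2}\le\ln\Phi\le\frac{\Gamma}{\alpha^2(1-\alpha^{-2})}.$$

*Upper bound for $\alpha\le128$.* Theorem 1 gives $K\le(2e/\delta)^\Gamma\le(4e)^\Gamma\Phi$. This is $\Phi^{O(1)}$, because $\ln\Phi\ge\Gamma/128^2$.

*Upper bound for $\alpha>128$.* Run Algorithm 2 with $m=\min\{\lfloor\alpha/16\rfloor,\,8\lceil\sqrt\Gamma\rceil\}\ge8$. Its ratio $16m$ is at most $\alpha$. We have $m=O(\sqrt\Gamma)$ and $\Gamma/m^2\le1+1024\,\Gamma/\alpha^2$. Proposition 1 gives $K\le O(\Gamma^3)\exp(O(\Gamma/\alpha^2))\le O(\Gamma^3)\,\Phi^{O(1)}$.

*Lower bound.* If $\delta\le10^{-4}$, then $2e\ln(1/\delta)\le\delta^{-1/2}$, and (10) gives $K\ge\delta^{-\Gamma/2}\ge\Phi^{1/2}$. Otherwise $\ln\Phi\le10^4\,\Gamma/\alpha^2$, and the first bound of Proposition 2 applies. ∎

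By (10), $\ln K=(1+o(1))\,\Gamma\ln(1/\delta)$ as $\delta\to0$, uniformly in $\Gamma$. At high accuracy, no oracle algorithm improves even the leading constant in the exponent of standard cut generation.

## 4. A single MILP for the here-and-now decision

We now let $x$ vary, and take $\Xi=\Xi_\Gamma$ with arbitrary $\Delta$. A short fixed list of scenarios cannot solve this problem.

**Example 1.** Let $x$ select exactly $\Gamma$ of $n$ items. The recourse earns 1 by using one selected item, and parameter $i$ deletes item $i$. Then $v^*=0$. If a list of scenarios omits one $\Gamma$-set, selecting that set earns 1 against the whole list. Column-and-constraint generation (Zeng and Zhao 2013) thus needs all $\binom n\Gamma$ such sets before its bound falls below 1.

We therefore make the scenarios variables of the model. The constraints force each scenario to attack the most exposed parameters of an earlier plan.

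### 4.1. Statement of the model

Fix $\delta\in(0,1)$ and let $h=\lceil\Delta/\delta\rceil$. By adding parameters that affect nothing, we may assume $n\ge\Gamma(h+1)$.

We define a bounded search tree that depends only on $\Gamma$ and $h$. Each node has a *remaining budget*, which is $\Gamma$ at the root. A node with remaining budget $b$ has one child for each $s\in[b]$ and each $s$-subset $R$ of $[sh]$. This child has label $R$ and remaining budget $b-s$.

Each node $v$ carries a scenario $z^v\in\{0,1\}^n$ and a response $y^v\in Y$. It also carries ranking variables $\sigma^v_{ri}\in\{0,1\}$ and thresholds $\theta^v_r\in[0,M]$, where $r\in[\Gamma h]$, $i\in[n]$ and $M=p^\top u$. The model maximizes $c^\top x+t$ over $x\in X$ and $t\in\mathbb R$, subject to $z^{\rm root}=0$ and, for all $v$, $r$ and $i$,

$$Tx+H^0y^v+\sum_{i'} z^v_{i'}H^{i'}y^v\le f,\qquad t\le p^\top y^v, \tag{11}$$

$$\sum_{i'}\sigma^v_{ri'}=1,\qquad z^v_i+\sum_{r'}\sigma^v_{r'i}\le1, \tag{12}$$

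$$\theta^v_r-M(1-\sigma^v_{ri})\le a_i(y^v)\le\theta^v_r+M\Big(z^v_i+\sum_{r'<r}\sigma^v_{r'i}\Big), \tag{13}$$

$$z^{v'}_i=z^v_i+\sum_{r'\in R}\sigma^v_{r'i}\qquad\text{for each child $v'$ of $v$, with label $R$.} \tag{14}$$

Each product in (11) involves a binary variable and a bounded variable, so it has an exact linearization. Constraints (12) and (13) say that $\sigma^v$ lists $\Gamma h$ parameters of largest exposure outside $z^v$, in nonincreasing order.

### 4.2. Approximation result

**Theorem 3.** *Let Assumption 1 hold and $\Xi=\Xi_\Gamma$. The tree has at most $(2e\lceil\Delta/\delta\rceil)^\Gamma$ nodes. Every optimal solution $(\hat x,\hat t)$ of the MILP satisfies*

$$c^\top\hat x+(1-\delta)\hat t\ \le\ c^\top\hat x+V(\hat x)\ \le\ v^*\ \le\ c^\top\hat x+\hat t. \tag{15}$$

*In particular, if $c^\top x\ge0$ on $X$, then $\hat x$ achieves at least $(1-\delta)v^*$.*

*Proof:* Let $N_b$ be the size of a subtree with remaining budget $b$, so that $N_0=1$. Since $\binom{sh}s\le(eh)^s$, induction gives

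$$N_b\le1+\sum_{s=1}^b(eh)^s(2eh)^{b-s}=1+(2eh)^b(1-2^{-b})\le(2eh)^b.$$

Given any $x\in X$, fill in the tree from the root. At each node, choose an optimal response to $z^v$, sort its exposures, and define the children by (14). A node with remaining budget $b$ has exactly $\Gamma-b$ ones in $z^v$. Hence $t=V(x)$ is feasible, which proves the last inequality of (15).

It remains to show that every feasible solution has $V(x)\ge(1-\delta)t$. Fix $S\in\Xi_\Gamma$, and write $Z^v$ for the support of $z^v$. Among the nodes with $Z^v\subseteq S$, which include the root, choose one with the smallest remaining budget $b$. Extend its ranking to all parameters outside $Z^v$, with exposures $\eta_1\ge\eta_2\ge\cdots$. Let $r_1<\dots<r_d$ be the ranks of the elements of $S\setminus Z^v$. Note that $d\le b$.

If $r_s\le sh$ for some $s$, the child with label $\{r_1,\dots,r_s\}$ has its scenario inside $S$. This contradicts the choice of $v$. So $r_s>sh$ for all $s$, and

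$$\sum_{s=1}^d\eta_{r_s}\le\sum_{s=1}^d\frac{\eta_{(s-1)h+1}+\dots+\eta_{sh}}h\le\frac\Delta h\,p^\top y^v\le\delta\,p^\top y^v.$$

Lemma 1 gives $Q(x,S)\ge(1-\delta)p^\top y^v\ge(1-\delta)t$. ∎

**Remark 2.** For fixed $x$, filling in the tree evaluates $V(x)$ within a factor $1-\delta$. It takes at most $(2eh)^\Gamma$ oracle calls and sorts, and needs no master problem.

### 4.3. Optimality of the size

Theorem 2 only limits methods based on plans or oracle calls. To cover arbitrary MILPs, we use the nondeterministic exponential time hypothesis (Carmosino et al. 2016) in the following form. There is $\gamma>0$ such that no nondeterministic algorithm recognizes unsatisfiable 3-CNF formulas with $N$ variables in time $O(2^{\gamma N})$.

**Proposition 3.** *Under this hypothesis, there is $\gamma'>0$ such that the following holds for every integer $d\ge1$ and $\delta=2^{-d-2}$. No algorithm with running time $(4\delta)^{-\gamma'\Gamma}$ times a polynomial in the input size turns every instance with $\Delta=1$, $\Xi=\Xi_\Gamma$ and $c=0$ into a maximization MILP whose value $\hat v$ satisfies $(1-\delta)\hat v\le v^*\le\hat v$.*

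*Proof:* Split the variables of a formula into $\Gamma=\lceil N/d\rceil$ groups of size at most $d$. Create one parameter for each assignment of each group. Form one set $E$ per group, containing all its assignments. Form one set $E$ per clause, containing the group assignments that make one of its literals true. Each set has at most $3\cdot2^d$ elements. Some $S\in\Xi_\Gamma$ meets all these sets if and only if the formula is satisfiable.

For each $E$ and $i\in E$, introduce a binary variable $y_{Ei}$ of profit $1/|E|$, deleted by $i$. Impose $y_{Ei}+y_{E'i'}\le1$ whenever $E\ne E'$. If the formula is unsatisfiable, then $v^*=1$. Otherwise $v^*\le1-2^{-d}/3<1-\delta$. Hence $\hat v\ge1$ exactly for unsatisfiable formulas.

The inequality $\hat v\ge1$ can be verified nondeterministically in time $O(L^{\kappa})$, where $L$ is the encoding length of the MILP and $\kappa\ge1$ is an absolute constant. The total time is $2^{\kappa\gamma'(N+d)}$ times a polynomial in $N$. For $\gamma'=\gamma/(2\kappa)$, this contradicts the hypothesis. ∎

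## 5. Applications

### 5.1. Facility Location Problem

In the first application of Lefebvre et al. (2024), facilities are opened, some are disrupted, and customers are then assigned subject to capacities. Assignments of negative profit can be discarded. Under full disruption, the parameter of a facility deletes all assignments to it, so $\Delta=1$.

Under partial disruption, facility $k$ suffers a level $r_k\in\{0,\dots,R\}$ and keeps a fraction $1-r_k/R$ of its capacity. The budget is $\sum_kr_k\le\Gamma$. For $r=0,\dots,R-1$, create a copy of facility $k$ with the capacity of level $r$. Let a parameter $(k,r+1)$ delete the assignments to this copy. Pairwise packing constraints allow only one copy of each facility to be used.

In a scenario $S$, the best available copy is determined by the longest initial run $(k,1),\dots,(k,r_k)$ contained in $S$. Minimizing over $\Xi_\Gamma$ is therefore the same as minimizing over the original levels. Again $\Delta=1$, so Theorems 1 and 3 and the upper bounds of Theorem 2 apply, with counts that do not depend on $R$. Opening costs are treated exactly in (15), and the factor $1-\delta$ applies to the assignment profit.

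### 5.2. Multiple Knapsack Problem

In their second application, items are dispatched to knapsacks, up to $\Gamma$ weights increase, and each knapsack is then packed. A packing variable depends only on the parameter of its item, and dispatching is free. Thus $\Delta=1$ and $c=0$.

Theorem 3 yields a dispatch worth at least $(1-\delta)v^*$ from one MILP with at most $(2e\lceil1/\delta\rceil)^\Gamma$ copies of the packing problem. This holds for any number of items and knapsacks, and for arbitrarily large weight increases.

### 5.3. Uncertain costs with arbitrary recourse

Lemma 2 also applies without packing structure.

**Corollary 1.** *Let $\Xi$ satisfy Assumption 2, let $\mathcal Y\subseteq\mathbb R^n_+$ be nonempty and compact, and let $\delta>0$. Suppose that a response $y\in\mathcal Y$ costs $d^\top y+\sum_{i\in S}\hat d_iy_i$, where $d\ge0$ and $0\le\hat d\le\kappa d$. Then cut generation finds at most $\big(e(1+\kappa/\delta)\big)^\Gamma$ responses such that, in each scenario, one of them costs at most $1+\delta$ times the fully adjustable worst-case cost.*

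*Proof:* Apply Algorithm 1 to the negated costs. Let $\beta$ be the largest optimal cost among the first $K$ scenarios. It is a lower bound on the worst-case cost. Each generated response has $\hat d^\top y\le\kappa\beta$, so we are done if $\beta=0$.

Otherwise, suppose that the gap exceeds $\delta\beta$. The construction in the proof of Theorem 1, part 3, gives a $(\kappa\beta,\delta\beta)$-sequence. Lemma 2 bounds its length. ∎

Since $\mathcal Y$ may depend on $x$, this is a dimension-free guarantee on the recourse cost of ordinary $K$-adaptability, in which responses are not repaired.

## 6. Conclusions

For packing recourse with one parameter per variable and a discrete budget, we determined the numbers of plans and of oracle calls needed at every accuracy. The bounds are tight up to constants in the exponent and a factor polynomial in $\Gamma$. Standard cut generation is nearly optimal in this setting. For any number of parameters per variable, one MILP approximates the full problem with the budgeted set.

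These are worst-case bounds, the constants in Lemma 4 are large, and we have not run computational experiments. We do not know whether the factor $\ln\alpha$ in (8) can be removed for arbitrary $\Xi$, or whether the scenario in Lemma 4 can be found efficiently.

## Appendix A: Proof of Lemma 4

We reweight $\pi$ by a bounded factor, so that all but $\Gamma$ parameters are spared with probability of order $1/m$. Let

$$C=\{i\in[n]:\pi\{S:i\notin S\}<1/m\},\qquad N=|C|,\qquad k=\max\{0,N-\Gamma\}.$$

Since $N(1-1/m)\le\mathbb E|S|\le\Gamma$, we have $N\le8\Gamma/7$.

**Claim.** *There are a set $A\subseteq C$ with $|A|\ge k$ and a nonnegative measure $\nu\le B\pi$ of total mass at most 1, such that $\nu\{S:i\notin S\}\ge1/(2m)$ for every $i\in A$.*

*The claim implies the lemma.* Let $Z=C\setminus A$, so that $|Z|\le\Gamma$. The measure $\bar\nu=(\pi+\nu)/2$ is at most $B\pi$ and has total mass in $[1/2,1]$. It satisfies $\bar\nu\{S:i\notin S\}\ge1/(4m)$ for every $i\notin Z$. For $q$ as in the lemma,

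$$1-q(S)=1-q([n])+\sum_{i\notin Z}q_i\,\mathbf 1[i\notin S].$$

The integral of $1-q(S)$ with respect to $\bar\nu$ is therefore at least $1/(4m)$. The integrand lies in $[0,1]$. So the event $1-q(S)\ge1/(8m)$ has $\bar\nu$-measure at least $1/(8m)$, and $\pi$-measure at least $1/(8mB)$.

*Proof of the claim.* If $k=0$, take $A=\emptyset$ and $\nu=0$. Otherwise, every $S\in\Xi_\Gamma$ misses at least $k$ elements of $C$. Fix a $k$-set $G(S)\subseteq C\setminus S$ for each $S$, and let $\phi_i=\pi\{S:i\in G(S)\}$. Then $\phi_i<1/m$ and $\sum_{i\in C}\phi_i=k$.

**Case 1: $2k<m$.** Let $A$ consist of $k$ elements of $C$ with the largest $\phi_i$. The smallest of these values, say $\phi$, satisfies $k\le k-1+(N-k+1)\phi$. Hence $\phi\ge1/(\Gamma+1)$. Take

$$\nu=\frac1k\sum_{i\in A}\pi(\,\cdot\mid i\in G(S)).$$

Then $\nu\le(\Gamma+1)\pi$, and $\nu\{S:i\notin S\}\ge1/k\ge1/(2m)$ for $i\in A$.

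**Case 2: $2k\ge m$.** Draw $S_1,\dots,S_m$ independently from $\pi$. Independently for $t=1,\dots,2k$, draw a *source* $b_t$ uniformly from $[m]$, and then draw $i_t$ uniformly from $G(S_{b_t})$. Let $\omega=(i_1,\dots,i_{2k})$. The sources are not part of $\omega$. By symmetry, the pairs $(\omega,S_b)$ have the same distribution for all $b$.

*Step 1: $\omega$ says little about a single scenario.* Let $d_i$ be the number of indices $b$ with $i\in G(S_b)$. Given $S_1,\dots,S_m$, the elements $i_t$ are independent, and each equals $i$ with probability $d_i/(mk)$. Given $b_1$ and $i_1$, each of the other $m-1$ sets $G(S_b)$ contains $i_1$ with probability below $1/m$. Hence

$$\mathbb E\,d_{i_1}\le2. \tag{16}$$

We measure mutual information $I$ with natural logarithms. It is at most the expected relative entropy of the conditional distribution of $\omega$ from any fixed distribution. We choose the uniform distribution on $C^{2k}$. Jensen's inequality, (16) and $\ln z\le z/e$ give

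$$I(\omega;S_1,\dots,S_m)\le2k\,\mathbb E\ln\frac{Nd_{i_1}}{mk}\le2k\ln\frac{2N}{mk}\le\frac{4N}{em}\le\frac{2\Gamma}m.$$

Because the $S_b$ are independent, $\sum_bI(\omega;S_b)\le I(\omega;S_1,\dots,S_m)$. By symmetry,

$$I(\omega;S_1)\le2\Gamma/m^2. \tag{17}$$

*Step 2: few samples come from a revealed source.* On the support of $\pi$, let

$$\psi(\omega,S)=\Pr(S_1=S\mid\omega)/\pi(S).$$

The expectation of $\ln\psi(\omega,S_1)$ is $I(\omega;S_1)$. Its negative part has expectation at most $1/e$, since $z\ln(1/z)\le1/e$. By (17), its positive part has expectation at most $1+2\Gamma/m^2$.

Let $\tau=128(1+2\Gamma/m^2)$, and call $b$ *revealed* if $\ln\psi(\omega,S_b)>\tau$. By Markov's inequality, each $b$ is revealed with probability at most $1/128$.

The number of samples with source $b$ is binomial with mean $\lambda=2k/m\ge1$. Its second moment is thus at most $2\lambda^2$. By the Cauchy–Schwarz inequality, the expected number of samples with a revealed source is at most

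$$m\sqrt{2\lambda^2/128}=k/4.$$

*Step 3: choice of $\omega$.* Call $t$ *lost* if $\Pr(b_t\text{ is revealed}\mid\omega)>1/2$. By Step 2, the expected number of lost indices is at most $k/2$. By (16), the expected number of pairs $t<t'$ with $i_t=i_{t'}$ is

$$\binom{2k}2\frac{\mathbb E\,d_{i_1}}{mk}\le\frac{4k}m\le\frac k2.$$

Fix an outcome $\omega$ of positive probability for which these two numbers sum to at most $k$. Then $A=\{i_t:t\text{ is not lost}\}$ has at least $k$ elements.

Define $\nu(S)=\Pr(S_1=S\mid\omega)$ if $\pi(S)>0$ and $\psi(\omega,S)\le e^\tau$, and $\nu(S)=0$ otherwise. This measure has total mass at most 1, and $\nu\le e^\tau\pi\le B\pi$. Finally, let $t$ be an index that is not lost. Since $i_t\notin S_{b_t}$,

$$\frac12\le\Pr(b_t\text{ is not revealed}\mid\omega)\le\sum_{b=1}^m\Pr(i_t\notin S_b,\ b\text{ is not revealed}\mid\omega)=m\,\nu\{S:i_t\notin S\}.$$

This proves the claim and the lemma. ∎
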